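# A Sharp Order Barrier for Zero-Stable Look-Ahead Difference Formulas with Application in Motion Control

Claude

*Autonomous unpublished manuscript*

Look-ahead difference formulas track the solution of a time-varying equation with one evaluation per sampling instant, and their order determines the tracking accuracy. For constant coefficients on a uniform grid, we prove that the largest order of a zero-stable $N$-step look-ahead formula is $(1+o(1))\sqrt{2N\ln N}$. The same law holds for backward differentiation formulas with additional steps. More generally, the largest order of a zero-stable linear $N$-step method that uses only the latest $m+1$ derivative values, $m\le N$, is $\sqrt{N(m+\ln N)}$ up to absolute constants. We also show that the stability constant of a look-ahead formula of order $p$ must grow doubly exponentially with $p^2/(2N)$. Finally, $\ell_1$-minimization gives uniformly stable formulas of every order. From accurate starting values, they track regular analytic paths with error $\exp(-c/\sqrt\tau)$, where $\tau$ is the sampling period.

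## 1. Introduction

Let $\tau>0$ be a sampling period, let $t_k=k\tau$, and let $\|c\|_1$ denote the sum of the moduli of the coefficients of a power series $c(w)$. We study two connected problems.

(i) Time-varying equation: following a path $x^*(t)\in\mathbb R^d$ such that
$$F(x^*(t),t)=0,\qquad t\ge0, \tag{1}$$
where the approximation $x_{k+1}$ of $x^*(t_{k+1})$ may use only the data available at time $t_k$.

(ii) Look-ahead differentiation: finding real coefficients with $a_0\neq0$ such that, for all smooth $x$,
$$\dot x(t_k)=\frac1\tau\sum_{j=0}^Na_jx(t_{k+1-j})+O(\tau^p). \tag{2}$$

A solution of the second problem gives a method for the first. Indeed, discretizing $\frac{d}{dt}F=-(h/\tau)F$ by (2) yields the discrete-time Zhang neural network
$$\sum_{j=0}^Na_jx_{k+1-j}=-F_x(x_k,t_k)^{-1}\big[hF(x_k,t_k)+\tau F_t(x_k,t_k)\big], \tag{3}$$
where $h>0$ is a gain. The recursion is usable only if the formula is zero-stable.

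For example, Sun, Liu, and Wang [1] steer a two-joint manipulator along a Lissajous curve by running a conjugate gradient method at every instant, and report errors of about $10^{-3}$. Their test problem comes from the literature on (3), where no inner iteration is needed [2–4]. It is natural to ask how accurate a single evaluation per instant can be made by storing more past values. This is the question of the largest order $p$ that is compatible with zero-stability in (2).

We treat it within the class of linear multistep methods of *type* $(N,m)$,
$$\sum_{j=0}^Na_jx_{k-j}=\tau\sum_{j=0}^mb_j\dot x_{k-j},\qquad 0\le m\le N. \tag{4}$$
The coefficients are real, $a_0\ne0$, and trailing coefficients may vanish. Put $a(w)=\sum a_jw^j$ and $b(w)=\sum b_jw^j$. *Look-ahead* formulas have $b(w)=w$, and *backward* formulas have $b(w)=1$. The method has *order* $p\geq1$, meaning at least $p$, if
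$$E(s):=a(e^{-s})-s\,b(e^{-s})=O(s^{p+1}). \tag{5}$$
It is *zero-stable* if $a$ has no zeros in $|w|<1$ and only simple zeros on $|w|=1$. It is *strongly stable* if, in addition, $w=1$ is the only zero on the circle. The amplification of a single perturbation is measured by the *stability constant*
$$K=\|b\|_1\sup_j|\gamma_j|,\qquad \frac1{a(w)}=\sum_{j\ge0}\gamma_jw^j. \tag{6}$$
For a zero-stable method, $b(1)=-a'(1)\ne0$ and $1\le K<\infty$.

Earlier work falls into two groups. In the classical theory, Dahlquist's first barrier [5] states that zero-stability forces $p\le N+2$, and $p\le N$ for explicit methods. Backward formulas with $p=N$ are zero-stable only for $N\le6$, as proved by Cryer [6] and, more briefly, by Hairer and Wanner [7]. In the work on (3), formulas have been analyzed for one small $N$ at a time, for instance four steps in [2] and five in [4]. Uhlig [8] devised a numerical search, which produced recursions with local error up to $O(\tau^8)$; see also [9]. We are not aware of an earlier proof that zero-stable look-ahead formulas of all orders exist, or of a sublinear bound on their order.

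Our results are governed by the quantity
$$T=\frac{p^2}{2N}.$$
This scale is familiar from polynomials with a prescribed multiple zero, studied by Lachance, Saff, and Varga [10] and by Borwein, Erdélyi, and Kós [11]. The comparison argument that ends the proof of Lemma 2 is of the kind used in that subject. Németh and Ketcheson [12] used linear programming duality to prove the existence of strong stability preserving multistep methods, and we use it for a similar purpose.

Section 2 proves the barrier, Section 3 shows that it is attained, Section 4 returns to motion control, and Section 5 concludes. The contributions are the following.

(i) The largest order of a zero-stable look-ahead or backward formula is $(1+o(1))\sqrt{2N\ln N}$. For type $(N,m)$ it is comparable to $\sqrt{N(m+\ln N)}$, which reduces to Dahlquist's linear growth when $m=N$.

(ii) If $T\to\infty$ and $T\le(1-\varepsilon)\ln N$ for a fixed $\varepsilon>0$, the smallest stability constant of a look-ahead or backward formula satisfies $\ln\ln K=(1+o(1))T$.

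(iii) With $N=4p^2+1$, a linear program gives a look-ahead formula of order $p$ with $K\le8/5$ that is stable for every gain $0<h\le1$.

## 2. The Order Barrier

We use three known inequalities; see [13] for (a) and (b), and [14] for (c).

**Lemma 1.** *Let $P$ be a real polynomial of degree at most $p$, let $n>0$, and put $\|P\|=\max_{[0,n]}|P|$.*

*(a) (Bernstein) $|P(-n\sinh^2\vartheta)|\le e^{2p|\operatorname{Re}\vartheta|}\|P\|$ for all $\vartheta\in\mathbb C$.*

*(b) (Markov) $\|P^{(j)}\|\le(2p^2/n)^j\|P\|/j!$ for $j\geq1$.*

*(c) (Coppersmith–Rivlin) There are absolute constants $c_1,c_2>0$ such that, for integers $n\ge p$,*
$$\|P\|\le c_1e^{c_2p^2/n}\max_{j=0,\dots,n}|P(j)|.$$

The barrier will be proved by contradiction along a sequence of the following kind.

**Assumption 1.** A sequence of zero-stable methods (4) of order $p$ is given, with $p/N\to0$ and $T/(m+1)\to\infty$.

Limits in this section refer to this sequence, and inequalities are asserted for all its sufficiently late members. Note that $m+1=o(p)$. We use the variables
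$$w=e^{-s},\qquad \lambda=\frac{1+w}{1-w},\qquad s=\ell(\lambda):=\ln\frac{\lambda+1}{\lambda-1}.$$
The unit disk corresponds to $\operatorname{Re}\lambda>0$, and $\ell$ is analytic and nonzero off $[-1,1]$. Put $U=s\,b(w)/a(w)$.

The order condition makes $U$ very close to $1$ for large $\lambda$. We first quantify this, and then carry the estimate to the branch cut of $\ell$.

**Lemma 2.** *Under Assumption 1, there is an absolute constant $C_0$ such that, at $\lambda=2N\omega/p$,*
$$\frac1p\ln|U-1|\le-\operatorname{Re}\omega+C_0|\omega|^3+o(1), \tag{7}$$
*uniformly on compact subsets of $\{\operatorname{Re}\omega>0,\ |\omega|<1/3\}$.*

*Proof.* Put $\alpha(s)=a(e^{-s})$ and $\beta(s)=sb(e^{-s})$, and write $[f]_r=\max_{|s|\le r}|f|$. By zero-stability, $a(w)=a_0\prod_{j=1}^N(1-\zeta_jw)$ with $|\zeta_j|\le1$. Hence
$$H(s):=\frac N2+\frac{\alpha'(s)}{\alpha(s)}=\frac12\sum_{j=1}^N\frac{1+\zeta_jw}{1-\zeta_jw}$$
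has positive real part for $\operatorname{Re}s>0$, and it is real for $s>0$. For $s=x+iy$ we have
$$|e^{s/2}-\zeta_je^{-s/2}|^2=e^x+|\zeta_j|^2e^{-x}-2\operatorname{Re}(\zeta_je^{-iy}).$$
Therefore
$$|\alpha(x+iy)|\le e^{N(x'-x)/2}|\alpha(x'+iy)|\qquad\text{if }|x|\le x'. \tag{8}$$
Next apply Lemma 1(a) to $b$, after an affine change of variable, on the image of $[r/4,r/2]$ under $e^{-s}$. For fixed $R\ge1$ and $Rr\le1$, this gives
$$[\beta]_{Rr}\le C_R^{m+1}\max_{[r/4,r/2]}|\beta|. \tag{9}$$

First, we show that there is an absolute constant $c\in(0,1)$ such that
$$[E]_r\le e^{-p}[\beta]_r\qquad\text{for }0<r\le cp/N. \tag{10}$$
Suppose that this inequality holds at some $r\le p/N$. By (9) and $m+1=o(p)$, there is $s_1\in[r/4,r/2]$ with
$$|\alpha(s_1)|\ge e^{-C(m+1)}[\beta]_r,\qquad\text{while}\qquad[\alpha]_r\le2[\beta]_r. \tag{11}$$
Thus $\int_{s_1}^rH\,ds\le C(Nr+m+1)$. Harnack's inequality for functions with positive real part then gives
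$$|H|\le C\big(N+(m+1)/r\big)\qquad\text{on }[r/2,3r]\times[-3r,3r]. \tag{12}$$
Integrating (12), and using (8) with $x'=3r$ together with (9), we get $[E]_{3r}\le e^{C(Nr+m+1)}[\beta]_r$. By (5) and the Schwarz lemma,
$$[E]_r\le3^{-p}e^{C(Nr+m+1)}[\beta]_r.$$
If $c$ is small and $r\le cp/N$, the right side is strictly less than $e^{-p}[\beta]_r$. So equality never occurs in (10). Since (10) holds for very small $r$, it holds throughout by continuity.

Second, put $s=p\sigma/N$ and $Y=[\beta]_{cp/N}$. Consider the harmonic functions $p^{-1}\ln(|\alpha|/Y)$ on $\operatorname{Re}\sigma>0$. By (11), (12), and Harnack's inequality, they form a normal family. By (11), every limit is nonpositive for $|\sigma|<c$ and vanishes at a point of $[c/4,c/2]$. The maximum principle forces it to vanish identically. Hence
$$p^{-1}\ln(|\alpha|/Y)\to0\quad\text{locally uniformly on }\operatorname{Re}\sigma>0. \tag{13}$$
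Combining (13) with (8) and (9), we obtain, locally uniformly on $\mathbb C$,
$$v(\sigma):=\frac1p\ln\frac{|E|}Y+\frac{\operatorname{Re}\sigma}2\le\frac{|\operatorname{Re}\sigma|}2+o(1). \tag{14}$$

Finally, on the slit plane $\mathcal D=\mathbb C\setminus\{iy:|y|\ge2\}$, define
$$V(\sigma)=\frac12\operatorname{Re}\sqrt{\sigma^2+4}+\ln\left|\frac{\sigma}{2+\sqrt{\sigma^2+4}}\right|,$$
with the principal square root. This function is even and vanishes on the slits, and $V-\ln|\sigma|$ is harmonic in $\mathcal D$. For $\operatorname{Re}\sigma\ge0$ and $|\sigma|\ge3$,
$$V(\sigma)=\tfrac12\operatorname{Re}\sigma-\operatorname{Re}(1/\sigma)+O(|\sigma|^{-3}). \tag{15}$$
By (5), $v-V$ is subharmonic in $\mathcal D$. By (14) and (15), it is at most $C/R+o(1)$ on the boundary of $\mathcal D\cap\{|\sigma|<R\}$. Since $R$ is arbitrary, $v\le V+o(1)$ locally uniformly. Now $U-1=-E/\alpha$, and $\lambda=2N\omega/p$ corresponds to $\sigma=1/\omega+o(1)$. So (13) and (15) give (7). □

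Fix $0<\varepsilon<1/12$. In the next two lemmas, primes denote derivatives with respect to $\lambda$, and constants may depend on $\varepsilon$. Define
$$M=2+\sup_{\operatorname{Re}\lambda\ge\varepsilon}\frac{|a'/a|}{|\lambda+1|^2}.$$
The function $(\lambda+1)^Na$ is a polynomial of degree at most $N$ with all its zeros in $\operatorname{Re}\lambda\le0$. Hence
$$M\le2+2N/\varepsilon. \tag{16}$$

**Lemma 3.** *Under Assumption 1, $\ln M\ge(1-6\varepsilon)T$.*

*Proof.* Let $\mu_j$ be the zeros of the polynomial $(\lambda+1)^mb$, of which there are at most $m$. Choose $x_0\in[\varepsilon,2\varepsilon]$ at distance at least $\varepsilon/(2m+2)$ from every $\operatorname{Re}\mu_j$. Put $\xi=\lambda-x_0$ and
$$B(\lambda)=\prod_{\operatorname{Re}\mu_j>x_0}\frac{\lambda-\mu_j}{\lambda+\bar\mu_j-2x_0},\qquad
\Phi=\frac{B^2}{(\lambda+1)^2}\frac{U'}U=\frac{B^2}{(\lambda+1)^2}\left(\frac{b'}b-\frac{a'}a+\frac{\ell'}\ell\right).$$
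The product $B$ is real on the real axis. For $\operatorname{Re}\xi\ge0$, its factors satisfy
$$\frac{|\lambda-\mu_j|}{|\lambda-\mu_j|+2\operatorname{Re}\lambda}\le\left|\frac{\lambda-\mu_j}{\lambda+\bar\mu_j-2x_0}\right|\le1. \tag{17}$$
On the same half-plane, $Bb'/b$ is analytic and, by the choice of $x_0$, bounded by $C(m+1)^2$. Thus $\Phi$ is analytic there except on the cut $[x_0,1]$. Moreover,
$$|\Phi|\le M_1:=CM(m+1)^2$$
both on the line $\operatorname{Re}\xi=0$ and in the part $|\xi|\ge2$ of the half-plane. We take $C\geq1$.

Choose a fixed $\rho\in(0,1/4)$ with $C_0\rho^2<\varepsilon^2/16$, and put $\Lambda=2\rho N/p$. Then $\Lambda\to\infty$ and $T\Lambda=p\rho$. On the half-annulus $2<|\xi|<\Lambda$, $\operatorname{Re}\xi>0$, consider the subharmonic function
$$\chi=\ln|\Phi/M_1|+(1-\varepsilon/2)\,T\operatorname{Re}(\xi-4/\xi).$$
It is nonpositive on the straight sides and on the inner arc.

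On the part of the outer arc where $\operatorname{Re}\xi\ge\varepsilon\Lambda/8$, the right side of (7) is negative. By Cauchy's estimate, $U'/U$ obeys the same bound as $U-1$ there, and the choice of $\rho$ gives $\chi\le0$. On the rest of the outer arc, $\chi\le\varepsilon T\Lambda/8$.

For $|\xi|\le\Lambda/2$, the harmonic measure of the outer arc is at most its value in the half-disk, namely
$$\frac2\pi\arctan\frac{2\Lambda\operatorname{Re}\xi}{\Lambda^2-|\xi|^2}\le\frac{2\operatorname{Re}\xi}\Lambda.$$
Hence $\chi\le(\varepsilon/4)T\operatorname{Re}\xi$ there. With $R_0=4/\sqrt\varepsilon$, it follows that
$$|\Phi|\le M_1e^{-(1-\varepsilon)T\operatorname{Re}\xi}\qquad\text{for }R_0\le|\xi|\le\Lambda/2,\ \operatorname{Re}\xi\ge0. \tag{18}$$

In particular, $\Phi e^{(1-\varepsilon)T\xi}$ is bounded by $M_1$ on the boundary of the half-disk $|\xi|\le R_0$, $\operatorname{Re}\xi\ge0$. Apply Cauchy's theorem to this half-disk with the cut removed. On the cut, $\ell(x\pm i0)=L(x)\mp i\pi$, where $L(x)=\ln\frac{1+x}{1-x}$. The endpoint $1$ contributes nothing, because $\ell'/\ell=o(|\lambda-1|^{-1})$ there. We obtain
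$$\int_{x_0}^1\frac{B(x)^2\,e^{(1-\varepsilon)T(x-x_0)}}{(1+x)^2(1-x^2)(L(x)^2+\pi^2)}\,dx\le CM_1.$$
The integrand is nonnegative. By (17), the mean of $\ln|B|$ over $[1-2\varepsilon,1-\varepsilon]$ is at least $-Cm$. Jensen's inequality on this interval gives
$$\ln M_1\ge(1-\varepsilon)(1-4\varepsilon)T-C(m+1).$$
Since $m+1=o(T)$, the lemma follows. □

**Lemma 4.** *Under Assumption 1, $\min\{N,2+\ln K\}\ge M^{1-2\varepsilon}$.*

*Proof.* Lemma 3 gives $M\to\infty$, so the bound for $N$ follows from (16). For the other bound, keep the notation of the preceding proof and scale the method so that $\|b\|_1=1$.

Choose $y_0\in[0,1]$ at distance at least $1/(2m+2)$ from every $\operatorname{Im}\mu_j$. Put $X=\min\{M^\varepsilon,\Lambda/4\}$ and $\lambda_1=X+iy_0$. We claim that $U(\lambda_1)\to1$.

By Lemma 2, $U(\Lambda/4+iy_0)\to1$, so we may suppose that $X=M^\varepsilon$. For $X\le x\le\Lambda/4$ we have $M\le x^{1/\varepsilon}$, and $m+1\le x$ by Lemma 3. Thus (17) and (18) give, at $\lambda=x+iy_0$,
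$$|U'/U|\le x^{C(m+1)}e^{-Tx/2}\le e^{-x}.$$
Integration along this segment proves the claim. In particular, $|a|\le2|b\ell|\le C$ at $\lambda_1$.

By (6), $|a|\ge(1-|w|)/K\ge2\operatorname{Re}\lambda/(K|\lambda+1|^2)$. Therefore
$$u=\ln\big(K|\lambda+1|^2|a|/\varepsilon\big)$$
is a positive harmonic function on $\operatorname{Re}\lambda>\varepsilon/2$. For $\operatorname{Re}\lambda\ge\varepsilon$, Harnack's inequality yields
$$\left|\frac{a'}a+\frac2{\lambda+1}\right|=|\nabla u|\le Cu(\lambda)\le C|\lambda+1|^2u(1)\le C|\lambda+1|^2X\,u(\lambda_1).$$
Hence $M\le CM^\varepsilon(\ln K+\ln M)$. Since $M\to\infty$, this implies the assertion. □

We can now prove the barrier.

**Theorem 1.** *For every $\varepsilon_0>0$ there is a constant $C$ such that every zero-stable method of type $(N,m)$ and order $p$ satisfies*
$$\frac{p^2}{2N}\le(1+\varepsilon_0)\ln\min\{N,\,2+\ln K\}+C(m+1). \tag{19}$$

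*Proof.* Write $Q=\min\{N,2+\ln K\}$. If the theorem fails, there is a sequence of methods with $T>(1+\varepsilon_0)\ln Q$ and $T/(m+1)\to\infty$. Dahlquist's bound $p\le N+2$ then implies that $\nu:=(m+1+\ln N)/N\to0$.

Replace $p$ by $\min\{p,\lceil N\nu^{1/4}\rceil\}$. Whenever this changes $p$, the new value of $T$ is at least $(m+1+\ln N)/(2\sqrt\nu)$. So both properties of the sequence persist, and Assumption 1 holds. Lemmas 3 and 4 give $\ln Q\ge(1-8\varepsilon)T$. This is a contradiction once $(1+\varepsilon_0)(1-8\varepsilon)>1$. □

## 3. Formulas Attaining the Barrier

Write $a=(1-w)q$ and
$$G(w)=-\frac{b(w)\ln w}{1-w}.$$
The method has order $p$ exactly when $q=G+O((1-w)^p)$. If $q$ has no zeros in $|w|\le1$, the method is strongly stable and $K\le\|b\|_1\|1/q\|_1$.

For $f$ analytic near $w=1$ and real on the real axis, and for a polynomial $P$, put
$$\mathcal L_f(P)=P\Big(w\frac d{dw}\Big)f\,\Big|_{w=1}.$$

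**Lemma 5.** *Let $n\ge p$. Among real polynomials $c$ of degree at most $n$ with $c=f+O((1-w)^p)$, the least value of $\|c\|_1$ is*
$$\max\{\mathcal L_f(P):\ P\text{ real},\ \deg P<p,\ |P(j)|\le1\text{ for }j=0,\dots,n\}.$$

*Proof.* The constraint says that $\sum_jc_jP(j)=\mathcal L_f(P)$ whenever $\deg P<p$. It is feasible, and the assertion is linear programming duality. □

By the residue theorem,
$$\mathcal L_f(P)=\frac1{2\pi i}\oint f(e^{-s})\widehat P(s)\,ds,\qquad\widehat P(s)=\sum_{k\ge0}\frac{(-1)^kP^{(k)}(0)}{s^{k+1}}, \tag{20}$$
where the contour surrounds $s=0$. Below, $x_+=\max\{x,0\}$.

**Lemma 6.** *Let $P$ be real, of degree at most $p$, with $|P|\le1$ on $[0,n]$. Suppose that $\kappa:=p/\sqrt n\ge1$, $0<\eta\le1$, and $32p^3\le\eta^2n^2$. Then, with an absolute constant $C$,*
$$|\widehat P(s)|\le C\kappa^2\eta^{-2}\exp\big(\kappa^2(\operatorname{Re}1/s)_+\big)\qquad\text{for }|s|\ge\eta.$$

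*Proof.* We have
$$\widehat P(s)=\int2\xi P(-\xi^2)e^{-s\xi^2}\,d\xi$$
along any path formed by a segment $[0,\xi_0]$ and the ray $\xi_0+t/\sqrt s$, $t\ge0$. Lemma 1(a) and the inequality $|\operatorname{Re}\operatorname{arsinh}\zeta|\le|\operatorname{Re}\zeta|+2|\zeta|^2$ give
$$|P(-\xi^2)|\le\exp\big(2\kappa|\operatorname{Re}\xi|+4p|\xi|^2/n\big).$$
We choose the path so that $|\xi_0|\le2\kappa/|s|$ and
$$2\kappa|\operatorname{Re}\xi|-\operatorname{Re}(s\xi^2)\le\kappa^2(\operatorname{Re}1/s)_+-t^2, \tag{21}$$
where $t=0$ on the segment.

Case (I): $\operatorname{Re}s\ge0$. Take $\xi_0=\kappa/s$ and the principal root. Then $\operatorname{Re}\xi\ge0$ on the path, and (21) follows from $2\kappa\xi-s\xi^2=\kappa^2/s-s(\xi-\xi_0)^2$.

Case (II): $\operatorname{Re}s<0$. Take $\xi_0=2i\kappa/|s|$ and the root with $\operatorname{Im}\sqrt s\le-\sqrt{|s|/2}$. On the segment, the left side of (21) is $|\xi|^2\operatorname{Re}s\le0$. On the ray, $|\operatorname{Re}\xi|\le t/\sqrt{|s|}$ and $\operatorname{Re}(s\xi^2)\ge2\sqrt2\,\kappa t/\sqrt{|s|}+t^2$.

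In both cases the hypotheses give $4p|\xi|^2/n\le1+t^2/4$. Integrating along the path proves the lemma. □

Now let $b(w)=w$ or $b(w)=1$, and fix $0<\varepsilon<1$. Choose $\theta\in(0,1/4)$ and then $\delta\in(0,\theta/4]$ such that
$$(1+2\theta)(1+\theta)^3\le1+\varepsilon/2,\qquad D:=\frac{\theta^2}{8\delta}\ge4c_2+3.$$
Until the end of the proof of Theorem 2, constants depend only on $\varepsilon$. Put
$$z=\frac{1-w}{1+w}=\tanh\frac s2,\qquad\psi=\frac1{z+\delta}.$$
The function $G=b(w)(1+z)\operatorname{artanh}(z)/z$ is analytic and nonzero in $|z|<1$. Hence $\ln G=\sum_{k\ge0}g_k(z+\delta)^k$ for $|z+\delta|<1-\delta$, with real coefficients satisfying $|g_k|\le C(1+\theta)^k$. Its Borel transform obeys
$$g(t):=\sum_{k\ge1}\frac{g_kt^{k-1}}{(k-1)!},\qquad|g(t)|\le Ce^{(1+\theta)t}\quad(t\ge0).$$
With $S=(1+\theta)^3T$, define
$$\Psi=g_0+\int_0^Se^{-t\psi}g(t)\,dt.$$
Where $\operatorname{Re}\psi\ge3$, extending the integral to infinity gives $\ln G$. Therefore
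$$|\ln G-\Psi|\le Ce^{-S(\operatorname{Re}\psi-2)}\qquad\text{if }\operatorname{Re}\psi\ge3. \tag{22}$$

As a function of $w$, $\psi$ is analytic near the closed unit disk and has nonnegative real part on that disk. So there is a constant $r>1$ such that $\psi$ is analytic and $\operatorname{Re}\psi\ge-\theta$ on $|w|\le r^2$. On this larger disk,
$$|\Psi|\le A:=C_1e^{(1+\varepsilon/2)T}.$$
By Cauchy's estimates, there is a constant $C_2$ such that the Taylor polynomial $q_1$ of $e^\Psi$ at $w=0$, of degree $n_1=\lceil C_2A\rceil$, satisfies
$$|q_1e^{-\Psi}-1|\le e^{-A}\qquad\text{for }|w|\le r. \tag{23}$$

**Algorithm 1.** *Formula of nearly maximal order.*

Step 0: given $N$, $p$, and $\varepsilon$, form $\Psi$ and $q_1$ as above.

Step 1: put $n=N-1-n_1$ and $f=G/q_1-1$.

Step 2: find a real polynomial $c$ of degree at most $n$ that minimizes $\|c\|_1$ subject to $c=f+O((1-w)^p)$.

Step 3: return $a=(1-w)\,q_1\,(1+c)$.

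*Remark 1.* The factor $q_1$ has no zeros in the unit disk because it imitates an exponential, but it satisfies the order conditions only approximately. The factor $1+c$ makes them exact. The degree of $q_1$ is roughly $e^T$, so the construction stops when $T$ reaches $\ln N$.

**Theorem 2.** *Let $b(w)=w$ or $b(w)=1$, and let $0<\varepsilon<1$. There is $T_0$ such that, whenever $T_0\le T\le(1-\varepsilon)\ln N$, Algorithm 1 returns a strongly stable $N$-step formula of order $p$ with*
$$\ln K\le e^{(1+\varepsilon)T}.$$

*Proof.* Take $T_0$ large, so that $N$ is large too. Since $A\le C_1N^{1-\varepsilon/2}$, we have $n\ge N/(1+\theta)$. Thus $1\le\kappa^2=p^2/n\le2(1+\theta)T$, and $p^3/n^2$ is as small as we wish. By construction, $a$ has degree at most $N$ and order $p$. It remains to bound $\|c\|_1$.

Let
$$\Omega=\{z:|z|\le\delta/\theta,\ \operatorname{Re}z\ge0\}\cup\{z:|z|\le\eta\},$$
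where the constant $\eta\in(0,\delta/2)$ is so small that $|w|<r$ on $\Omega$. From $\operatorname{Re}\psi=(\operatorname{Re}z+\delta)/|z+\delta|^2$ we get $D\le\operatorname{Re}\psi\le2/\delta$ on $\Omega$. On the large semicircle we have $|z+\delta|\le(1+\theta)|z|$, and on the rest of the boundary $\operatorname{Re}z\le0$. Hence
$$\operatorname{Re}\psi\ge D+(1+\theta)^{-2}(\operatorname{Re}1/z)_+\qquad\text{on }\partial\Omega.$$
The function $f$ is analytic on $\Omega$. Since $A\ge2S/\delta$ for large $T$, (22) and (23) give, on $\partial\Omega$,
$$|f|\le Ce^{-S(\operatorname{Re}\psi-2)}\le C\exp\big(-(D-2)T-(1+\theta)T(\operatorname{Re}1/z)_+\big). \tag{24}$$

The partial fraction expansion of $1/z=\coth(s/2)$ shows that $2(\operatorname{Re}1/s)_+\le(\operatorname{Re}1/z)_+$. Also $|s|\ge\eta$ on $\partial\Omega$. Let $P$ be admissible in Lemma 5. By Lemmas 1(c) and 6,
$$|\widehat P(s)|\le CT\exp\big(4c_2T+(1+\theta)T(\operatorname{Re}1/z)_+\big)\qquad\text{on }\partial\Omega. \tag{25}$$
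Inserting (24) and (25) in (20) gives $|\mathcal L_f(P)|\le CTe^{-T}\le1/2$. So $\|c\|_1\le1/2$ by Lemma 5.

Together with (23), this shows that $q=q_1(1+c)$ has no zeros in $|w|\le1$. Finally, Cauchy's estimates on $|w|=r$ give $K\le2\|1/q_1\|_1\le Ce^A$. For large $T$, this is the required bound. □

Combining the two sections, we obtain the main result.

**Theorem 3.** *In (a) and (b), consider either the zero-stable look-ahead formulas or the zero-stable backward formulas.*

*(a) As $N\to\infty$, the largest order attainable with $N$ steps is*
$$(1+o(1))\sqrt{2N\ln N}.$$
*Equivalently, the least number of steps needed for order $p$ is $(1+o(1))\,p^2/(4\ln p)$.*

*(b) Let $T\to\infty$ with $T\le(1-\varepsilon)\ln N$ for a fixed $\varepsilon>0$. The infimum $K^*$ of the stability constants of $N$-step formulas of order $p$ satisfies*
$$\ln\ln K^*=(1+o(1))\frac{p^2}{2N}.$$

*(c) For $N\ge2$ and $0\le m\le N$, the largest order of a zero-stable method of type $(N,m)$ lies between two absolute positive multiples of $\sqrt{N(m+\ln N)}$. It is $(1+o(1))\sqrt{2N\ln N}$ if $N\to\infty$ and $m=o(\ln N)$. For $m\ge1$, both statements also hold within the class of explicit methods.*

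*Proof.* Parts (a) and (b), the upper bounds in (c), and the lower bound of size $\sqrt{N\ln N}$ follow from Theorems 1 and 2. For bounded $N$, Euler's methods supply order one. It remains to construct explicit methods whose order is a fixed multiple of $\sqrt{Nm}$, for $m\ge1$.

Put $G_0=-w\ln w/(1-w)$, which is analytic and nonzero in $|1-w|<1$. Let $b/w$ be the Taylor polynomial of degree $m-1$ of $1/G_0$ at $w=1$; this is the Adams–Bashforth choice. Then $G=G_0b/w$ is bounded on $|1-w|\le1/2$, uniformly in $m$. Hence
$$f:=G-1=\sum_{j\ge m}f_j(1-w)^j,\qquad|f_j|\le C2^j.$$
Let $n=N-1$ and $p=\lfloor\sqrt{c_3nm}\rfloor$, where $c_3>0$ is a small absolute constant. We may suppose that $p\geq1$.

Up to sign, $\mathcal L_{(1-w)^j}(P)$ is the $j$th forward difference of $P$ at $0$. For $P$ admissible in Lemma 5, it vanishes when $j\ge p$ and is otherwise bounded by $\max_{[0,n]}|P^{(j)}|$. So Lemma 1(b) and (c) give
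$$|\mathcal L_f(P)|\le Ce^{c_2c_3m}\sum_{j\ge m}\frac{(4c_3m)^j}{j!}\le Ce^{c_2c_3m}\sum_{j\ge m}(4ec_3)^j\le\frac12,$$
if $c_3$ is small enough. Lemma 5 supplies $c$ with $\|c\|_1\le1/2$. Then $a=(1-w)(1+c)$ defines a strongly stable explicit method of order $p$. □

## 4. Application in Motion Control

By Theorem 1, look-ahead formulas with a bounded stability constant have $p=O(\sqrt N)$. We now give a simple family in this range, with explicit constants, and apply it to (1).

**Assumption 2.**

(1) The path $x^*$ solves (1), is of class $C^{p+1}$, and satisfies $D_{p+1}:=\sup_{t\geq0}\|(x^*)^{(p+1)}(t)\|<\infty$.

(2) In a tube $\|x-x^*(t)\|\le r_0$, the mapping $F$ is of class $C^2$ with bounded first and second derivatives, and $F_x$ has a bounded inverse.

By Taylor's theorem, there is then a constant $L$, independent of $p$, such that for $e=x-x^*(t)$ in the tube,
$$\|F_x^{-1}F-e\|\le L\|e\|^2,\qquad\|F_x^{-1}F_t+\dot x^*\|\le L\|e\|. \tag{26}$$
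Let $B_i$ be the Bernoulli numbers, defined by $ue^u/(e^u-1)=\sum_iB_iu^i/i!$.

**Algorithm 2.** *Look-ahead tracking of order $p$.*

Step 0: choose $p\ge1$ and $0<h\le1$. Put $n=4p^2$ and $N=n+1$.

Step 1: solve the basis pursuit problem
$$\min\sum_{j=0}^n|c_j|\quad\text{s.t.}\quad\sum_{j=0}^nc_j=0,\qquad\sum_{j=0}^nj^ic_j=B_i\quad(1\le i<p). \tag{27}$$

Step 2: put $a=(1-w)(1+c)$ and choose starting values $x_0,\dots,x_{N-1}$.

Step 3: for $k\ge N-1$, compute $x_{k+1}$ from (3).

*Remark 2.* A basic optimal solution of (27) has at most $p$ nonzero entries. So each step combines only $O(p)$ of the stored vectors.

**Lemma 7.** *The formula of Algorithm 2 is strongly stable and has order $p$. Moreover,*
$$K\le\frac85,\qquad\|a\|_1\le3,\qquad\Big\|\frac1{a+hw}\Big\|_1\le\frac4h.$$

*Proof.* The constraints in (27) say that $c=G_0-1+O((1-w)^p)$, which is the order condition. Let $P$ be admissible in Lemma 5. By Lemma 1(b), $\|P^{(i)}\|\le2^{-i}\|P\|$. Every point of $[0,n]$ is within $1/2$ of an integer, so $\|P\|\le1+\|P\|/4$, that is, $\|P\|\le4/3$. Therefore
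$$\|c\|_1\le\frac43\sum_{i\ge1}\frac{|B_i|}{2^i\,i!}=\frac43\Big(\frac54-\frac14\cot\frac14\Big)<\frac38.$$
This gives strong stability and the first two bounds. The third follows by a Neumann series from
$$a+hw=\big(1-(1-h)w\big)\left(1+\frac{1-w}{1-(1-h)w}\,c\right),$$
because the reciprocal of the first factor has norm $1/h$ and the fraction has norm $2$. □

**Theorem 4.** *Let Assumption 2 hold. Suppose that the starting errors in Algorithm 2, and any perturbations added to the right side of (3), have norm at most $\eta$. Put*
$$\Delta=4\eta+\frac{3D_{p+1}(N\tau)^{p+1}}{(p+1)!}.$$
*If $8\Delta\le hr_0$ and $8L(8\Delta+\tau)\le h$, then*
$$\|x_k-x^*(t_k)\|\le8\Delta/h\qquad\text{for all }k\ge0.$$

*Proof.* Put $e_k=x_k-x^*(t_k)$ for $k\geq0$ and $e_k=0$ for $k<0$. Let $y_k=\sum_ja_je_{k-j}+he_{k-1}$. By Lemma 7,
$$\|e_k\|\le\frac4h\max_{j\le k}\|y_j\|.$$
It is therefore enough to prove by induction that $\|y_k\|\le2\Delta$.

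For $k<N$ we have $\|y_k\|\le4\eta$. Suppose that the bound holds up to some $k\ge N-1$. Then $\|e_k\|\le8\Delta/h\le r_0$. The formula is exact for polynomials of degree $p$, so its truncation error and the perturbation together have norm at most $\Delta$. By (3) and (26),
$$\|y_{k+1}\|\le\Delta+L(h\|e_k\|+\tau)\|e_k\|\le\Delta+L(8\Delta+\tau)\frac{8\Delta}h\le2\Delta.$$
This completes the induction. □

*Remark 3.* Suppose that the path is uniformly analytic, so that $D_j\le\bar D\,j!/\varrho^j$ for all $j\geq1$. For small $\tau$, take the largest $p$ with $(4p^2+1)\tau\le\varrho/\mathrm e$. Then $\Delta\le4\eta+3\bar D\,\mathrm e^{-p-1}$. For fixed $h$ and small $\eta$ and $\tau$, the tracking error is thus
$$O\big(\eta+\exp(-c/\sqrt\tau)\big),$$
uniformly in time, where $c>0$ depends only on $\varrho$.

*Remark 4.* For the manipulator of [1], $x$ is the vector of joint angles and
$$F(x,t)=\begin{bmatrix}\cos x_1+\cos(x_1+x_2)\\ \sin x_1+\sin(x_1+x_2)\end{bmatrix}-r_d(t),\qquad r_d=\begin{bmatrix}1.5+0.2\sin u\\ \sqrt3/2+0.2\sin(2u+\pi/3)\end{bmatrix},$$
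where $u=\pi t/5$. We have $\|r_d\|^2\le3.08+0.6\sin u+0.2\sqrt3\sin(2u+\pi/3)$, and the last term is negative when $\sin u\ge0.9$. Hence $1<\|r_d\|^2<3.97$, and the path avoids the singular radii $0$ and $2$. Each branch of the inverse kinematics is then analytic and periodic, so Assumption 2 and Remark 3 apply.

## 5. Conclusion

Zero-stable look-ahead and backward formulas exist in every order, and their largest order with $N$ steps is asymptotic to $\sqrt{2N\ln N}$. Using $m$ further derivative values changes the barrier to $\sqrt{N(m+\ln N)}$, up to constants. For look-ahead and backward formulas, orders much larger than $\sqrt N$ come with a doubly exponential stability constant. Look-ahead formulas of order comparable to $\sqrt N$ are available with uniform stability bounds. The barrier is asymptotic and does not give the exact maximal order for a particular small $N$. The sharp constant when $m$ is at least comparable to $\ln N$ remains open.
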